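# Edge Colorings and the Lifting Dimension of Matrix-weighted Privacy-Preserving Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan et al. protect $d$-dimensional initial states in average consensus by appending three virtual coordinates and coupling the agents through low-rank matrices. Their first-step weights depend on which agents are curious. This paper determines how much lifting is needed without that knowledge. We assume that the weights are symmetric, with public ranges and possibly secret values, and that the whole lifted state reaches consensus. Every agent with a legitimate neighbor must remain private against colluding agents. Consider a connected graph with at least three nodes and maximum degree $\Delta$. For commuting weights, the least lifted dimension equals the $d$-fold chromatic index. For gossip schedules, it equals the $d$-fold orthogonal index. Both are at least $d\Delta$. For bounded weights it is at least $d+\Delta-1$. An algorithm with rank-one positive semi-definite weights attains this value on every $\Delta$-edge-colorable graph, and uses at most one more coordinate on any graph. Finally, we deduce from a theorem of Voráček and Navara that the first two optima can differ on a 2-connected cubic graph, which answers a question of Silva and Ibiapina.

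## 1. Introduction

In average consensus, agents compute the mean of their initial states by communicating with their neighbors. The messages can reveal these states, and privacy-preserving average consensus (PPAC) aims to prevent this without changing the limit.

Pan et al. (2022) proposed a PPAC mechanism that uses only the consensus iteration. Each agent appends $d'$ virtual coordinates to its $d$ real ones, and sends each neighbor the product of this lifted state with a low-rank edge weight. They show that, with $d'=3$, an agent is private whenever it has a legitimate neighbor.

In the first step of their algorithm, an edge between a legitimate and a curious agent receives a special rank-two weight, while the other edges receive arbitrary matrices. In practice an agent seldom knows which neighbors are curious. We ask how large $d'$ must be when one design has to serve against every coalition.

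### Literature Review

Other approaches to PPAC use correlated noise (Mo and Murray, 2017), encryption (Ruan et al., 2019), or masks exchanged in a separate phase (Gupta et al., 2018). Auxiliary states appear in state decomposition (Wang, 2019) and network augmentation (Ramos et al., 2021). Shang has applied lifting with switching matrix weights to matrix-scaled consensus.

Lower bounds are known for the randomness used by private summation on complete networks (Blundo et al., 1999; Sun, 2026). They do not bound $d'$, because secret gains supply randomness without occupying any coordinate. To our knowledge, no lower bound on the lifting dimension of the matrix-weighted mechanism has been published.

Our answer involves the orthogonal edge colorings of Silva and Ibiapina (2019), and their analogue for subspaces (Hogben et al., 2017).

**Contributions.** We consider symmetric weights with public ranges, chosen without knowledge of the coalition, that bring the whole lifted state to consensus. Let $\chi'\le\Delta+1$ be the chromatic index of the graph, and let $\chi'_d$ and $\pi'_d$ be its $d$-fold chromatic and orthogonal indices (§2). The least dimension $D=d+d'$ that permits privacy is as follows.

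| Class of weights | Least $D$ | Value if $\chi'=\Delta$ |
|---|---|---|
| Commuting, with arbitrary gains | $\chi'_d$ | $d\Delta$ |
| Gossip, with arbitrary gains | $\pi'_d$ | $d\Delta$ |
| Bounded at each step | between $d+\Delta-1$ and $d+\chi'-1$ | $d+\Delta-1$ |

The gossip bound comes from a conservation law: perturbations hidden on two adjacent edges keep a constant inner product. Simultaneous updates can break this law through a second-order term, and the construction for the last row exploits that term.

These results have two implications. Firstly, in none of the three classes can $d'$ be independent of the graph. In particular, $d'=3$ fails whenever $\Delta\ge5$. Secondly, $d'$ can still be independent of $d$, but only by combining non-commuting weights, simultaneous updates on adjacent edges, and secret gains. The bounds concern the matrix-weighted mechanism and do not apply to protocols that send other kinds of messages.

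The problem is formulated in §2, and two algorithms are given in §3. Their convergence and privacy are proved in §4 and §5. The lower bounds are in §6, examples in §7, and concluding remarks in §8.

## 2. Notation and Problem Formulation

Write $\underline n=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. The symbol $[c=c']$ equals $1$ if $c=c'$ and $0$ otherwise.

**Assumption 1.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected, and has $n\ge3$ nodes.

We write $e\sim f$ if $e$ and $f$ are distinct edges with a common node. For $d\ge1$, define two indices of $\mathcal G$.

- The *$d$-fold chromatic index* $\chi'_d$ is the least $D$ for which there are $d$-element sets $C_e\subseteq\underline D$ with $C_e\cap C_f=\emptyset$ whenever $e\sim f$.
- The *$d$-fold orthogonal index* $\pi'_d$ is the least $D$ for which there are $d$-dimensional subspaces $U_e\subseteq\mathbb R^D$ with $U_e\perp U_f$ whenever $e\sim f$.

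Thus $\chi'=\chi'_1$. Disjoint sets give orthogonal coordinate subspaces, so the theorem of Vizing (1964) yields

$$d\Delta\le\pi'_d\le\chi'_d\le d\chi'\le d(\Delta+1).\tag{1}$$

All bipartite graphs satisfy $\chi'=\Delta$.

### 2.1. Matrix-weighted Average Consensus

Agent $i$ has a lifted state $x_i(k)\in\mathbb R^D$, where $D=d+d'$. Its real state is $\Pi x_i(k)$, where $\Pi$ selects the last $d$ coordinates. Each edge $e=\{i,j\}$ carries a symmetric matrix $A_e(k)=A_{ij}(k)=A_{ji}(k)$, which includes the step size. Agent $i$ receives $y_{j\to i}(k)=A_{ij}(k)x_j(k)$ from each neighbor $j\in\mathcal N_i$ and computes

$$x_i(k+1)=x_i(k)+\sum_{j\in\mathcal N_i}\big(y_{j\to i}(k)-A_{ij}(k)x_i(k)\big).\tag{2}$$

This update preserves $\sum_i x_i(k)$.

**Definition 1.** A *design* assigns to each edge $e$ a nonempty set $\mathcal W_e$ of sequences $(A_e(k))_{k\in\mathbb N}$ of symmetric matrices, such that

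$$R_e(k)=\mathbf{range}\,A_e(k)$$

is the same for all sequences in $\mathcal W_e$. An *execution* consists of a choice from each $\mathcal W_e$, arbitrary lifted initial states, and the resulting solution of (2). The design is *convergent* if $x_i(k)\to\frac1n\sum_jx_j(0)$ for all $i$ in every execution.

The design is public, but the sequence chosen on an edge is known only to its endpoints. This models the public directions and secret gains of Pan et al. (2022). As in their Theorem 1, convergence includes the virtual coordinates.

**Definition 2.** A design is

- *commuting* if all its weights are diagonal in one orthonormal basis;
- a *gossip design* if, at each step, the edges with nonzero weight form a matching;
- *bounded* if $\sup_{\mathcal W_e}\|A_e(k)\|<\infty$ for each $e$ and each $k$.

The weights (16) and (17) of Pan et al. (2022) are built from one orthogonal vector set, so they commute.

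### 2.2. Attacker Model and Privacy Definition

The honest-but-curious agents form a coalition $\mathcal V_{\mathcal A}$, and the other agents are legitimate. The coalition observes, at all times, the states of its members and the weights and messages on their edges. We use the privacy notion of Pan et al. (2022, Definition 2), required now for all coalitions under one design.

**Definition 3.** A design is *private at an execution* if the following holds for every coalition, every legitimate agent $b$ with a legitimate neighbor, and every $\xi\in\mathbb R^d$. Some execution gives the coalition the same observations and has $\Pi\bar x_b(0)=\Pi x_b(0)+\xi$. The design is *private* if it is private at every execution.

### 2.3. Objectives

For each class in Definition 2, we seek the least $D$ that admits a convergent private design. Our algorithms will be private at every execution. Our lower bounds assume privacy at just one execution, so they cannot be avoided by a special or random choice of virtual states and gains.

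## 3. Algorithm Design

Fix a proper edge coloring with colors $0,1,\dots,r$, where $r=\chi'-1\ge1$. Both algorithms consist of a finite concealing phase followed by an averaging phase. Weights that are not specified are zero.

The *averaging phase* uses an orthonormal basis $v_1,\dots,v_D$ and cycles forever through the pairs $(c,j)\in\{0,\dots,r\}\times\underline D$. At the step for $(c,j)$, every edge of color $c$ has weight $\frac12v_jv_j^\top$.

### 3.1. Concealing in Orthogonal Subspaces

Let $D\ge\pi'_d$, and take subspaces $U_e\subseteq\mathbb R^D$ as in the definition of $\pi'_d$. We may assume that

$$\Pi U_e=\mathbb R^d\quad\text{for all }e\in\mathcal E.\tag{3}$$

Indeed, let the columns of $W_e$ form a basis of $U_e$. Each map $T\mapsto\det(TW_e)$ is a nonzero polynomial on $d\times D$ matrices, so some $T$ makes all these determinants nonzero. Then $\mathbf{null}(T)$ has dimension $d'$ and meets each $U_e$ trivially. Apply to all the $U_e$ an orthogonal map that sends $\mathbf{null}(T)$ to $\mathbf{null}(\Pi)$.

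> **Algorithm 1** ($D\ge\pi'_d$).
>
> 1. Choose an orthonormal basis $w_{e,1},\dots,w_{e,d}$ of each $U_e$.
> 2. For each color $c$ and each $l\in\underline d$, perform one step in which every edge $e$ of color $c$ has weight $\frac12w_{e,l}w_{e,l}^\top$.
> 3. Run the averaging phase.

**Remark 1.** Algorithm 1 is a gossip design with no secret gains. If $D\ge\chi'_d$, we can start from coordinate subspaces. After the rotation, all the $w_{e,l}$ can then be taken from one orthonormal basis. Using that basis in the averaging phase makes the design commuting.

### 3.2. Concealing with $\chi'-1$ Virtual States

Now let $d'=r$.

*Step 1: Agent state lifting.* Choose an orthonormal basis $u_1^1,\dots,u_r^1,p_1,\dots,p_d$ of $\mathbb R^D$ such that the vectors

$$\beta_c=\sqrt r\,u_c^1+\sum_{l=1}^d3^{-l}p_l,\qquad c\in\underline r,\tag{4}$$

span $\mathbf{null}(\Pi)$. For any orthonormal basis these $r$ vectors are independent, so an orthogonal map achieves this. The span of $p_1,\dots,p_d$ is a complement of $\mathbf{null}(\Pi)$, and hence $\Pi$ maps it onto $\mathbb R^d$.

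*Step 2: Directions of the edge weights.* There are $d$ stages. Stage $l$ starts from orthonormal vectors $u_c=u_c^l$, $c\in\underline r$, that are orthogonal to $p_l,\dots,p_d$. Suppressing the stage index, put

$$s=\frac1{\sqrt r}\sum_{c=1}^ru_c,\qquad t=\frac{p_l-s}{\sqrt2},\qquad z=\frac{p_l+s}{\sqrt2},$$

$$h_c=\sqrt r\,u_c-s,\qquad a_c=\frac t{\sqrt2}-h_c,\qquad u_c^{l+1}=\frac{t+h_c}{\sqrt r}.$$

The vectors $t$ and $z$ are orthonormal, and

$$h_c\perp t,\qquad h_c\perp z,\qquad h_c^\top h_{c'}=r[c=c']-1.\tag{5}$$

Therefore the vectors $u_c^{l+1}$ are orthonormal. All vectors just defined are orthogonal to $p_{l+1},\dots,p_d$, so the next stage is well defined.

> **Algorithm 2** ($D=d+\chi'-1$).
>
> 1. Each edge $e$ of nonzero color chooses secret gains $\gamma_e^1,\dots,\gamma_e^d\in(0,\frac12)$.
> 2. For $l=1,\dots,d$, perform the three steps in Table 1.
> 3. At step $3d$, every edge of color $c\ge1$ has weight $\frac12u_c^{d+1}(u_c^{d+1})^\top$.
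> 4. Run the averaging phase.

*Table 1: Edge weights in stage $l$.*

| Step $k$ | Color $0$ | Edge $e$ of color $c\ge1$ |
|---|---|---|
| $3l-3$ | $0$ | $\gamma_e^l\,u_cu_c^\top$ |
| $3l-2$ | $\frac12tt^\top$ | $u_cu_c^\top$ |
| $3l-1$ | $\frac12zz^\top$ | $\frac1{r\sqrt2}\,a_ca_c^\top$ |

**Remark 2.** Every nonzero weight in either algorithm is positive semi-definite of rank one. Since $\|a_c\|^2=r-\frac12$, every weight has norm at most $1$, so both designs are bounded. The concealing phase of Algorithm 2 takes $3d+1$ steps on every graph.

## 4. Average Consensus Analysis

**Theorem 1.** *Algorithms 1 and 2 are convergent.*

*Proof.* We use the standard contraction argument, as in Pan et al. (2022, Theorem 3). Each color class is a matching. The averaging step $(c,j)$ is therefore the orthogonal projection of $\mathbb R^{nD}$ onto the subspace where $v_j^\top(x_i-x_{i'})=0$ for all edges $\{i,i'\}$ of color $c$. Since $\mathcal G$ is connected, these subspaces intersect in $\mathcal R=\{x:x_1=\dots=x_n\}$.

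Let $\Phi$ be the product of the projections over one period. It fixes $\mathcal R$ pointwise and maps $\mathcal R^\perp$ into itself. If $\|\Phi x\|=\|x\|$, then each projection in turn fixes $x$, so $x\in\mathcal R$. Hence $\Phi$ has norm less than $1$ on $\mathcal R^\perp$. No averaging step increases the distance to $\mathcal R$, so the states reach consensus. The limit is the initial average because (2) preserves the sum. ∎

## 5. Privacy-preserving Analysis

A *legitimate component* is a connected component of the subgraph induced by the legitimate agents.

**Theorem 2.** *Consider any execution of Algorithm 1 or 2 and any coalition. Every choice of real initial states for the legitimate agents that has the true sum on each legitimate component is consistent with the coalition's observations. In particular, both algorithms are private.*

Following Wang (2019) and Pan et al. (2022), we perturb two neighbors in opposite directions. Fix an execution and an edge $e=\{b,m\}$, and put $g(k)=x_m(k)-x_b(k)$. For $\bar A_e\in\mathcal W_e$ and a sequence $\delta(k)\in\mathbb R^D$, consider the conditions

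$$\delta(k)\perp R_f(k)\quad\text{for all }f\sim e,\tag{6}$$

$$\delta(k+1)-\delta(k)=\bar A_e(k)\big(g(k)-2\delta(k)\big)-A_e(k)g(k).\tag{7}$$

At a step with $\bar A_e(k)=A_e(k)$, condition (7) becomes

$$\delta(k+1)=\big(I-2A_e(k)\big)\delta(k).\tag{8}$$

**Lemma 1.** *Suppose that (6) and (7) hold for all $k$. Replacing $x_b,x_m,A_e$ by $x_b+\delta,\ x_m-\delta,\ \bar A_e$ gives an execution in which all other states, and the weights and messages on all other edges, are unchanged.*

*Proof.* By (6) and symmetry, $A_f(k)\delta(k)=0$ for $f\sim e$. So no message or term of (2) changes on an edge other than $e$. The term of $e$ in the update of $b$ changes by the right side of (7), and its term in the update of $m$ changes by the opposite amount. ∎

*Proof of Theorem 2.* It suffices to solve (6) and (7) with $\Pi\delta(0)=\xi$, for every execution, edge $e$ and $\xi\in\mathbb R^d$. Lemma 1 then transfers any $\xi$ between the real initial states of two legitimate neighbors without affecting the observations. Successive transfers along a spanning tree of a legitimate component produce every change with sum zero.

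*Case 1: Algorithm 1.* By (3), choose $\delta(0)\in U_e$ with $\Pi\delta(0)=\xi$. Put $\bar A_e=A_e$ and define $\delta$ by (8). In the concealing phase, each active step of $e$ deletes the component of $\delta$ along one vector $w_{e,l}$. Thus $\delta(k)$ stays in $U_e$ and is zero at the end of that phase. Until then $R_f(k)\subseteq U_f\perp U_e$ for $f\sim e$. This proves (6).

*Case 2: Algorithm 2.* Choose $\theta_1,\dots,\theta_d$ with $\Pi\sum_l\theta_lp_l=\xi$. If $e$ has color $0$, put $\alpha_l=\theta_l$. If $e$ has color $c\ge1$, take a large number $M$ and put

$$\alpha_l=3^{-l}M+\theta_l,\qquad\mu_1=\sqrt r\,M,\qquad\mu_{l+1}=(\sqrt2-1)\sqrt r\,\alpha_l.$$

For $3l-3\le k\le3l$, define $\delta(k)$ as $\sum_{j>l}\alpha_jp_j$ plus the entry of Table 2. For $k>3d$, put $\delta(k)=0$.

*Table 2: The moving part of $\delta$ in stage $l$.*

| $k$ | $e$ has color $0$ | $e$ has color $c\ge1$ |
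|---|---|---|
| $3l-3$ | $\alpha_lp_l$ | $\mu_lu_c+\alpha_lp_l$ |
| $3l-2$ | $\alpha_lp_l$ | $\alpha_l(p_l+\sqrt r\,u_c)=\alpha_l(\sqrt2\,z+h_c)$ |
| $3l-1$ | $\alpha_lz/\sqrt2$ | $\alpha_l(p_l-\sqrt r\,u_c)=\alpha_l(\sqrt2\,t-h_c)$ |
| $3l$ | $0$ | $(\sqrt2-1)\alpha_l(t+h_c)=\mu_{l+1}u_c^{l+1}$ |

Consecutive stages agree at their common time. The vector $\delta(0)$ equals $\sum_l\theta_lp_l$ for color $0$ and $M\beta_c+\sum_l\theta_lp_l$ for color $c$. In both cases $\Pi\delta(0)=\xi$. All weights of stage $l$ annihilate $\sum_{j>l}\alpha_jp_j$, so only the entries of Table 2 need to be checked. By (5),

$$a_{c'}^\top(\sqrt2\,t-h_c)=r[c=c'].\tag{9}$$

We first verify (6). Edges adjacent to $e$ have colors different from that of $e$.

- For color $0$, the first three rows require $p_l\perp u_{c'}$ and $z\perp a_{c'}$ for all $c'\in\underline r$. These follow from the construction and (5).
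- For color $c\ge1$, let $c'\in\underline r\setminus\{c\}$. The first row is orthogonal to $u_{c'}$. The second is orthogonal to $u_{c'}$ and $t$. The third is orthogonal to $z$ and, by (9), to $a_{c'}$.

At step $3d$, condition (6) holds because the vectors $u_c^{d+1}$ are orthonormal.

We next verify (8) at the steps without a secret gain. For color $0$, we have $p_l=(t+z)/\sqrt2$, and the two active steps delete the $t$-component and then the $z$-component. For color $c\ge1$, step $3l-2$ reverses the sign of the $u_c$-component. By (9), step $3l-1$ sends $\sqrt2\,t-h_c$ to

$$\sqrt2\,t-h_c-\sqrt2\,a_c=(\sqrt2-1)(t+h_c).$$

Step $3d$ sends $u_c^{d+1}$ to zero.

It remains to verify (7) for color $c\ge1$ at $k=3l-3$. Put $g_l=u_c^\top g(3l-3)$. This number belongs to the original execution and does not depend on $M$. Both sides of (7) are multiples of $u_c$, and the condition reads

$$\sqrt r\,\alpha_l-\mu_l=\bar\gamma_e^l(g_l-2\mu_l)-\gamma_e^lg_l.$$

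For large $M$ it has the solution

$$\bar\gamma_e^l=\frac{\mu_l-\sqrt r\,\alpha_l-\gamma_e^lg_l}{2\mu_l-g_l}.$$

As $M\to\infty$, this tends to $1/3$ for $l=1$ and to $(2-\sqrt2)/6$ for $l\ge2$. Both limits lie in $(0,\frac12)$. Hence all $d$ gains are admissible for sufficiently large $M$. ∎

## 6. Lifting Dimension Analysis

The following theorem is the converse to the constructions. It does not require the weights to be positive semi-definite, periodic or of low rank.

**Theorem 3.** *Let a convergent design be private at some execution.*

1. *If it is a gossip design, then $D\ge\pi'_d$.*
2. *If it is commuting, then $D\ge\chi'_d$.*
3. *If it is bounded, then $d'\ge\Delta-1$.*

For the proof, fix a convergent design and an execution. For an edge $e=\{b,m\}$, let $\partial e$ be the set of agents outside $e$ that are adjacent to $b$ or $m$. By Assumption 1, $1\le|\partial e|\le2\Delta-2$.

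Consider all executions that give the coalition $\partial e$ the same observations as the fixed one. Let $\mathcal H_e$ be the set of their differences $\delta=\bar x_b-x_b$, and put

$$H_e=\mathbf{span}\{\delta(0):\delta\in\mathcal H_e\}.$$

**Lemma 2.** *Every $\delta\in\mathcal H_e$ tends to zero and satisfies (6) and (7) for some $\bar A_e\in\mathcal W_e$. In particular, $\delta(k+1)-\delta(k)\in R_e(k)$.*

*Proof.* Put $\delta_i=\bar x_i-x_i$ for $i\in\{b,m\}$. Every $f\sim e$ has the form $\{a,i\}$ with $a\in\partial e$ and $i\in\{b,m\}$. The state of $a$, the weight of $f$ and the messages on $f$ agree in the two executions. Hence $A_f(k)\delta_i(k)=0$, and $f$ contributes the same term to the update of $i$ in both.

The terms of $e$ cancel in the update of $x_b+x_m$, so $\delta_b+\delta_m$ is constant. The two executions have the same consensus value, since they agree on $\partial e\neq\emptyset$. Thus $\delta_b$ and $\delta_m$ tend to zero, and $\delta_m=-\delta_b$. Now (6) follows from the symmetry of $A_f(k)$, and (7) follows by subtracting the two updates of $b$. ∎

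**Lemma 3.** *In a convergent gossip design, $H_e\perp H_f$ whenever $e\sim f$.*

*Proof.* Take $\delta\in\mathcal H_e$ and $\eta\in\mathcal H_f$. Let $u\in R_e(k)$ and $w\in R_f(k)$ be their increments at step $k$. By (6), $u\perp\eta(k)$ and $w\perp\delta(k)$. Therefore

$$\delta(k+1)^\top\eta(k+1)=\delta(k)^\top\eta(k)+u^\top w.\tag{10}$$

At most one of $e$ and $f$ has nonzero weight at step $k$, so $u^\top w=0$. The inner product is thus constant. It tends to zero by Lemma 2, so $\delta(0)^\top\eta(0)=0$. ∎

**Lemma 4.** *Let a convergent design be commuting, with basis $v_1,\dots,v_D$. Then the sets $C_e=\{j:v_j\not\perp H_e\}$ are disjoint for adjacent edges.*

*Proof.* Fix $j$. For each edge $e$, let $\tau_e$ be the first $k$ with $v_j\in R_e(k)$, or $\infty$ if there is none. Each range is spanned by basis vectors, so $v_j\perp R_e(k)$ for $k<\tau_e$.

Suppose $j\in C_e$, and take $\delta\in\mathcal H_e$ with $v_j^\top\delta(0)\ne0$. By Lemma 2, $v_j^\top\delta(k)$ keeps this value for all $k\le\tau_e$. Since $\delta(k)\to0$, the time $\tau_e$ is finite. Condition (6) then gives $\tau_f>\tau_e$ for every $f\sim e$. If also $j\in C_f$, the same argument gives $\tau_e>\tau_f$, a contradiction. ∎

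*Proof of Theorem 3.* Fix an execution at which the design is private. Privacy against $\partial e$ gives

$$\{\Pi\delta(0):\delta\in\mathcal H_e\}=\mathbb R^d\quad\text{for every }e.\tag{11}$$

Hence $\dim H_e\ge d$. Part 1 follows from Lemma 3 by choosing a $d$-dimensional subspace of each $H_e$. Part 2 follows from Lemma 4, since $|C_e|\ge\dim H_e$.

For part 3, define the subspace

$$B_e=\Big\{u\in\mathbb R^D:\sup_{\delta\in\mathcal H_e}|u^\top\delta(0)|<\infty\Big\}.$$

By (11), it meets $\mathbf{range}(\Pi^\top)$ only in zero. Therefore $\dim B_e\le d'$.

Some $R_e(k)$ is not contained in $B_e$. Otherwise Lemma 2 would give $\delta(0)=\lim_k(\delta(0)-\delta(k))\in B_e$ for all $\delta\in\mathcal H_e$. The vectors $\delta(0)$ would then have bounded coordinates in an orthonormal basis of $B_e$, contrary to (11). Let $k_e$ be the first $k$ with $R_e(k)\not\subseteq B_e$.

We claim that

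$$\sup_{\delta\in\mathcal H_e}\|\delta(k)-\delta(0)\|<\infty\quad\text{for }0\le k\le k_e.\tag{12}$$

This is trivial for $k=0$. Suppose it holds for some $k<k_e$, and let $P$ be the orthogonal projection onto $R_e(k)$. Since $R_e(k)\subseteq B_e$, the vector $P\delta(0)$ is bounded over $\mathcal H_e$, and hence so is $P\delta(k)$. In (7), the vector $g(k)$ is fixed, the matrix $\bar A_e(k)$ is bounded, and $\bar A_e(k)\delta(k)=\bar A_e(k)P\delta(k)$. The increment at step $k$ is therefore bounded, which proves (12) by induction.

Let $e_1,\dots,e_q$ be pairwise adjacent edges, ordered so that $k_{e_1}\le\dots\le k_{e_q}$. Choose $w_i\in R_{e_i}(k_{e_i})\setminus B_{e_i}$. For $i<j$ and $\delta\in\mathcal H_{e_j}$, condition (6) gives $w_i^\top\delta(k_{e_i})=0$. By (12) for $e_j$, it follows that $w_i\in B_{e_j}$.

Thus $B_{e_j}$ contains $w_1,\dots,w_{j-1}$ but not $w_j$, for each $j$. The vectors $w_i$ are therefore independent, and

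$$d'\ge\dim B_{e_q}\ge q-1.$$

Taking the edges at a node of degree $\Delta$ completes the proof. ∎

Theorems 1–3 and Remarks 1–2 give the results announced in §1.

**Corollary 1.** *Under Assumption 1, the least lifted dimension of a convergent private design is $\chi'_d$ among commuting designs and $\pi'_d$ among gossip designs. Among bounded designs, the least number of virtual states satisfies*

$$\Delta-1\le d'\le\chi'-1\le\Delta.$$

*All upper bounds are achieved by positive semi-definite weights of rank at most one and norm at most one.*

Both values $\Delta-1$ and $\Delta$ occur. The first holds on all bipartite graphs. The second holds on the triangle, where the proof of part 3 applies with $q=3$.

When the dimension is too small, the disclosure in the first two classes is exact.

**Corollary 2.** *In every execution of a convergent commuting or gossip design, there is an edge $e=\{b,m\}$ such that the observations of $\partial e$ determine at least $d-\lfloor D/\Delta\rfloor$ independent linear combinations of the real initial state of $b$.*

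*Proof.* By Lemma 3 or 4, the spaces $H_e$ at a node of degree $\Delta$ are mutually orthogonal. One of them has dimension at most $\lfloor D/\Delta\rfloor$. For each $y\perp\Pi H_e$, the number $y^\top\Pi x_b(0)$ is the same in all executions consistent with the observations. ∎

**Remark 3.** Secret gains are also necessary for $D<d\Delta$. Suppose a convergent private design has only one sequence in each $\mathcal W_e$. Then each $\mathcal H_e$ is a linear space of solutions of (8). Let $\delta_e\in\mathcal H_e$ satisfy $\sum_e\delta_e(0)=0$, where $e$ runs over the edges at one node. By (6) and induction on $k$,

$$A_e(k)\delta_e(k)=-\sum_{f\ne e}A_e(k)\delta_f(k)=0.$$

Every $\delta_e$ is thus constant, and hence zero. The sum of the spaces $H_e$ at the node is therefore direct, so $D\ge d\Delta$.

**Remark 4.** The saving in Algorithm 2 is specific to discrete time. Consider $\dot x_i=\sum_jA_{ij}(t)(x_j-x_i)$ with piecewise continuous weights and the same definitions. The proof of Lemma 2 gives $\dot\delta\in R_e(t)$ and $\delta\perp R_f(t)$ for $f\sim e$. The last term of (10) has no counterpart, and $\delta^\top\eta$ is constant. Hence every convergent private design in continuous time has $D\ge\pi'_d$.

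## 7. Examples

**Example 1.** The five-node network of Pan et al. (2022) has $\Delta=3$, and its edges split into the matchings $\{23,45\}$, $\{12,34\}$ and $\{13,25\}$. Their simulation takes $d=d'=3$. Without knowledge of the coalition, commuting and gossip designs require $d'=6$. Algorithm 2 uses $d'=2$, which is optimal among bounded designs.

One might try to remove the dependence on the coalition from their algorithm by using the protective first-step weight on every edge. The result is a convergent commuting design in which all edges have the same ranges. In the proof of Lemma 4 we then have $\tau_e=\tau_f$, so every $H_e$ is zero. The coalition $\partial e$ thus determines both initial states on $e$. This does not contradict their privacy theorem, which uses unrestricted first-step weights between legitimate agents.

**Example 2.** From the Kochen–Specker set of Cabello et al. (1996), Silva and Ibiapina (2019, Theorem 4) obtain a 4-regular graph on nine nodes with $\pi'_1=4$. Tensoring its lines with $\mathbb R^d$ gives $\pi'_d=4d$. A matching contains at most four of its 18 edges, so $\chi'_d\ge9d/2$. On this graph, for every $d$, Algorithm 1 saves at least $d/2$ coordinates over every convergent private commuting design.

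Silva and Ibiapina (2019, Question 6) asked whether a cubic graph can have $\pi'_1<\chi'$. Svozil (2026) shows that the Petersen graph cannot. We obtain a positive answer from the following result.

**Lemma 5** (Voráček and Navara, 2021). *If a function from the unit sphere of $\mathbb R^3$ to $\{0,1\}$ takes the value $1$ an odd number of times on every orthonormal basis, then it is constant.*

**Theorem 4.** *There is a simple 2-connected cubic graph with $\pi'_1=3$ and $\chi'=4$. For scalar states on this graph, the least number of virtual states is two for gossip designs and three for commuting designs.*

*Proof.* A *frame* is a set of three mutually orthogonal lines through the origin of $\mathbb R^3$. Call a simple graph *labeled* if its edges carry lines, with orthogonal lines on adjacent edges. A node of degree two *misses* the line orthogonal to its two labels.

In the $\mathbb F_2$-vector space with the lines as a basis, identify each frame with the sum of its lines. The frames span this space. Otherwise a nonzero linear functional $\varphi$ would vanish on all frames. It could not equal $1$ on every line, so $1+\varphi$ would be a nonconstant function contradicting Lemma 5.

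Hence some finite set of frames contains one line $\ell$ an odd number of times and every other line an even number of times. Take these frames as nodes. For each line, pair up the frames containing it, leaving one unpaired for $\ell$, and join each pair by an edge with that label. Distinct frames share at most one line, so the graph is simple. It has one node of degree two, and all others have degree three.

Let $H$ be a smallest labeled graph with these degrees. It is connected. It has no bridge, since after deleting a bridge, the side without the original node of degree two would be a smaller example. By rotating the labels, we can make $H$ miss any prescribed line.

Suppose two disjoint 2-edge-connected labeled graphs have edges $ij$ and $i'j'$ with the same label. We *splice* them by replacing these edges with $ii'$ and $jj'$, keeping the label. This preserves degrees and missed lines. The result is 2-edge-connected, since a cycle through a deleted edge can be rerouted through the other graph.

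Given lines $\ell_1,\ell_2$, take copies $H_1,H_2$ of $H$ that miss them. Choose an edge label $\lambda_i$ of each $H_i$, and a line $\lambda$ orthogonal to $\lambda_1$ and $\lambda_2$. Label the three perfect matchings of one copy of $K_4$ by a frame containing $\lambda_1,\lambda$, and those of another by a frame containing $\lambda,\lambda_2$. Splice the four graphs in a chain along $\lambda_1,\lambda,\lambda_2$. The resulting graph $J(\ell_1,\ell_2)$ is 2-edge-connected. It has two nodes of degree two, which miss $\ell_1$ and $\ell_2$, and all other nodes have degree three. In particular, its order is even.

Now take the Petersen graph and label the three half-edges at each node by the coordinate axes. Replace each edge whose halves have labels $\ell_1,\ell_2$ by a copy of $J(\ell_1,\ell_2)$. Attach its two nodes of degree two to the old endpoints by edges with these labels. We obtain a labeled cubic graph, so $\pi'_1=3$. It is 2-edge-connected and cubic, and therefore 2-connected.

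Suppose this graph had a proper 3-edge-coloring. Each color class would be a perfect matching, and would thus contain an even number of the two edges leaving a copy of $J$. These two edges would have the same color. This would give a 3-edge-coloring of the Petersen graph, which has none. So $\chi'=4$ by (1), and the last assertion follows from Corollary 1. ∎

## 8. Concluding Remarks

For symmetric weights with public ranges and an unknown coalition, the lifting required by matrix-weighted PPAC is governed by edge colorings. We determined it exactly for commuting and gossip designs, and within one coordinate for bounded designs. On $\Delta$-edge-colorable graphs, the three optimal dimensions are $d\Delta$, $d\Delta$ and $d+\Delta-1$.

We have not determined, in general, which graphs with $\chi'=\Delta+1$ need the additional coordinate in the bounded class. Our algorithms use weights of norm up to one. The bound $d'\ge\Delta-1$ also holds under the smaller gain limit that Pan et al. impose after their first step, if that limit is applied at every step, but we do not show that it is attained there. Designs with secret ranges, or with consensus on the real coordinates only, are not covered by our lower bounds.

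## References

Blundo, C., De Santis, A., Persiano, G., Vaccaro, U., 1999. Randomness complexity of private computation. *Computational Complexity* 8, 145–168.

Cabello, A., Estebaranz, J.M., García-Alcaine, G., 1996. Bell–Kochen–Specker theorem: a proof with 18 vectors. *Physics Letters A* 212, 183–187.

Gupta, N., Katz, J., Chopra, N., 2018. Information-theoretic privacy in distributed average consensus. arXiv:1809.01794.

Hogben, L., Palmowski, K.F., Roberson, D.E., Severini, S., 2017. Orthogonal representations, projective rank, and fractional minimum positive semidefinite rank: connections and new directions. *Electronic Journal of Linear Algebra* 32.

Mo, Y., Murray, R.M., 2017. Privacy preserving average consensus. *IEEE Transactions on Automatic Control* 62, 753–765.

Pan, L., Shao, H., Lu, Y., Mesbahi, M., Li, D., Xi, Y., 2022. Vector-valued privacy-preserving average consensus. arXiv:2209.10786.

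Ramos, G., Aguiar, A.P., Kar, S., Pequito, S., 2021. Distributed design of deterministic discrete-time privacy preserving average consensus for multi-agent systems through network augmentation. arXiv:2112.09914.

Ruan, M., Gao, H., Wang, Y., 2019. Secure and privacy-preserving consensus. *IEEE Transactions on Automatic Control* 64, 4035–4049.

Shang, Y. Privacy preservation in matrix-scaled consensus. Journal article, Northumbria University Research Portal.

Silva, A., Ibiapina, A., 2019. On orthogonal vector edge coloring. arXiv:1909.01918.

Sun, H., 2026. The capacity of interactive secure summation. arXiv:2610.29954.

Svozil, K., 2026. Strong colorings of orthogonality hypergraphs as noncontextual eigenvalue assignments. arXiv:2607.04289.

Vizing, V.G., 1964. On an estimate of the chromatic class of a $p$-graph. *Diskretnyi Analiz* 3, 25–30.

Voráček, V., Navara, M., 2021. Generalised Kochen–Specker theorem in three dimensions. *Foundations of Physics* 51, 67.

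Wang, Y., 2019. Privacy-preserving average consensus via state decomposition. *IEEE Transactions on Automatic Control* 64, 4711–4716.
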